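# Competition and Collusion of ε-Greedy Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms increasingly delegate repeated decisions to bandit algorithms that treat their rivals as noise. This paper determines when two ε-Greedy learners find the dominant action of a Prisoner's Dilemma. They do so almost surely at every exploration rate if and only if the game does not have strict strategic complements. For games with complements, we give an algebraic test for whether cooperation can recur forever. The test is necessary with weak inequalities and sufficient with strict ones. It implies that in every Prisoner's Dilemma the learners compete almost surely when exploration is rare enough. The proofs follow each learner's advantage walk, the running comparison between its two payoff estimates.

## 1 Introduction

Firms that face the same decision every day often hand it to a learning algorithm. A common choice is ε-Greedy, which plays the action with the best average payoff so far and occasionally experiments. When two such algorithms meet in a market, the least one might ask is that they find a strictly dominant action. It is not clear that they do. A learner's two averages come from different dates, and the rival may have behaved differently on those dates.

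Consider two Prisoner's Dilemmas. With the textbook payoffs $(5,3,1,0)$, we prove that both learners eventually favor defection forever, whatever the exploration rate $\varepsilon$. With payoffs $(31,30,20,0)$, the same holds if $\varepsilon$ is very small or at least $0.31$. For $\varepsilon\in[0.04,0.30]$, however, there is a positive probability that both favor cooperation during a positive fraction of all time.

The distinction matters for competition policy, where persistent randomization looks like a safeguard against algorithmic collusion. Whether it works depends on the market. A linear Cournot duopoly with two quantities that form a Prisoner's Dilemma behaves like the first example. A linear differentiated price duopoly with two such prices behaves like the second.

Our first result is almost sure convergence to the dominant action when actions are strategic substitutes, or when exploration reaches an explicit threshold. Our second result locates the boundary between competition and collusion for the remaining parameters. It leaves undecided only those parameters at which a system of three inequalities can be satisfied weakly but not strictly. We then derive explicit bounds on the collusive exploration rates.

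The method builds on Haupt and Narayanan (2022). They explain the risk aversion of a single ε-Greedy learner through its *advantage walk*, whose law changes with its sign because a disfavored action is rarely sampled. Two learners give a walk in the plane whose law changes with the quadrant. We determine through which quadrants this walk can leave the origin, and show that these exits decide the long run.

### Related literature

The closest paper is Douglas, Provost and Sundararajan (2026), whose model we use with a common exploration rate. They show that the learners cannot both favor cooperation from some date on, and that they compete if their behavior converges. They read this as competition in the limit. That reading requires more, because behavior may cycle, and we determine when it is correct. Bichler, Durmann and Oberlechner (2024) prove convergence of mean-based algorithms in Bertrand games and report convergence of ε-Greedy in experiments. Hansen, Misra and Pai (2021) obtain collusion from the synchronized experiments of confidence-bound algorithms.

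A second literature studies Q-learning with a constant step size; see Wunder, Littman and Babes (2010), Calvano et al. (2020) and Dolgopolov (2024). Banchio and Mantegazza (2023) use a fluid approximation to show that stale estimates can couple two learners and produce cycles of cooperation. The cycles in this paper are an instance of their mechanism. Our results concern the stochastic process itself, for sample averages, and include global convergence. For a single agent, the persistence of stale estimates is the hot stove effect of Denrell and March (2001).

The states at which both learners are indifferent are dependency equilibria in the sense of Spohn (2003). Our use of limit sets follows Benaïm, Hofbauer and Sorin (2005), and our drift arguments are in the style of Fayolle, Malyshev and Menshikov (1995).

### Outline

Section 2 sets up the model and the advantage walks. Section 3 proves the convergence theorem, and Section 4 treats strategic complements. Section 5 gives explicit thresholds. The appendices prove the auxiliary lemmas.

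## 2 Model

Two players repeatedly play the following game, where $g,l>0$. Every symmetric Prisoner's Dilemma has this form after an affine change of payoffs.

| | C | D |
|---|---|---|
| **C** | $1,\ 1$ | $-l,\ 1+g$ |
| **D** | $1+g,\ -l$ | $0,\ 0$ |

Cooperating costs $g$ against a cooperator and $l$ against a defector. Actions are *strategic complements* if $l>g$ and *substitutes* if $g\ge l$.

**Definition 1 (ε-Greedy).** Fix $\varepsilon\in(0,1)$. A player's *greedy action* is the one with the higher average past payoff. Ties and untried actions are handled by an arbitrary rule. In each round, independently of the other player, she plays her greedy action with probability $1-\varepsilon$ and a uniformly random action otherwise.

Let $G_t\in\{CC,DC,CD,DD\}$ be the greedy profile after $t$ rounds. We call $DC$ and $CD$ *mixed*.

**Definition 2.** The learners *compete* if $G_t=DD$ for all large $t$. They *collude* if the times with $G_t=CC$ have positive lower density.

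Throughout, we write
$$
\eta=\tfrac\varepsilon2,\quad s=\eta(1-\eta),\quad \sigma=\frac{s}{1-4s},\quad \gamma=g+\eta(l-g),\quad \lambda=l-\eta(l-g),
$$
$$
\Sigma=g+l=\gamma+\lambda,\quad h=\sigma(\lambda-\gamma),\quad J=1-\sigma\Sigma,\quad K=1+\Sigma+\sigma\Sigma .
$$
Note that $h$ has the sign of $l-g$.

Let $n_t$ be the $2\times2$ matrix of outcome counts, with player 1 choosing the row. We remove the average effect of exploration by setting
$$
\begin{pmatrix}a_t&c_t\\ b_t&d_t\end{pmatrix}=E^{-1}n_tE^{-1},\qquad E=\begin{pmatrix}1-\eta&\eta\\ \eta&1-\eta\end{pmatrix}.
$$
The coordinates of $W_t=(a_t,b_t,c_t,d_t)$ sum to $t$. Its *drift*, meaning its conditional expected increment, is the unit vector of $G_t$. Hence $W_t=N_t+M_t$, where $N_t$ counts the past greedy profiles $CC,DC,CD,DD$ and $M_t$ is a martingale with bounded increments. By Azuma's inequality, almost surely $\|M_t\|\le t^{2/3}$ for all large $t$.

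Take player 1's average from C minus her average from D, and multiply by her two sample sizes. The result is
$$
n_{CC}n_{DD}-g\,n_{CC}n_{DC}-l\,n_{CD}n_{DD}-(1+\Sigma)n_{CD}n_{DC}=(1-4s)F_1(W_t),
$$
where, for $w=(a,b,c,d)$,
$$
F_1(w)=Jad-Kbc-\sigma\gamma(a^2+b^2)-\sigma\lambda(c^2+d^2)-(1+2\sigma)(\gamma ab+\lambda cd)-\sigma\Sigma(ac+bd).\tag{1}
$$
Player 2's form is $F_2(w)=F_1(a,c,b,d)$. We call $(a,c,b,d)$ the *mirror image* of $w$. Player $i$ favors C if $F_i(W_t)>0$ and D if $F_i(W_t)<0$.

The *advantage walks* are $Z_{i,t}=F_i(W_t)/t$. Put $z_t=\min_iZ_{i,t}$ and $p_t=W_t/t$. The walks have bounded increments. Under the profile with unit vector $e$, the drift of $Z_i$ is $\partial_eF_i(p_t)-F_i(p_t)+O(1/t)$.

Every coefficient in (1) other than that of $ad$ is negative. On the nonnegative orthant without the origin, $F_i$ is therefore strictly decreasing in $b$ and $c$, and negative if $a=0$ or $d=0$. It is strictly concave in $a$ and in $d$. Write $|w|=a+b+c+d$ and $Q(w)=-F_1(0,b,c,d)$. Direct computation gives
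$$
F_1-F_2=(b-c)H,\qquad H(w)=\lambda d-\gamma a+h|w|,\tag{2}
$$
$$
\tfrac12(F_1+F_2)=Jad-\sigma\gamma a^2-\sigma\lambda d^2-(1+\Sigma)bc-\tfrac{b+c}2\big[(1+2\sigma)(\gamma a+\lambda d)+\sigma\Sigma|w|\big],\tag{3}
$$
$$
a\,\partial_aF_1=F_1+Q-\sigma\gamma a^2,\qquad d\,\partial_dF_i=F_i-F_i(a,b,c,0)-\sigma\lambda d^2\ \ge\ F_i+\sigma(\gamma a^2-\lambda d^2).\tag{4}
$$
On symmetric states, both forms reduce to
$$
f(b,d)=F_i(1,b,b,d)=\big(J-[(1+2\sigma)\lambda+\sigma\Sigma]b\big)d-\sigma\lambda d^2-\sigma\gamma-P(b),\tag{5}
$$
where $P(b)=[(1+2\sigma)\gamma+\sigma\Sigma]b+(K+\sigma\Sigma)b^2$.

**Lemma 1.** *There is $\alpha>0$ such that almost surely either the learners compete, or they collude and $\liminf a_t/t\ge\alpha$.*

*Proof.* Choose $\alpha$ so that $F_1,F_2<0$ on the part of the simplex where $a\le\alpha$. If $N_t/t$ lies in this compact set at a large time, then $G_t=DD$. So $N_{t+1}/(t+1)$ lies in it too, and the learners compete by induction. Otherwise, the frequency of $CC$ exceeds $\alpha$ at all large times. ∎

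## 3 Competition of ε-Greedy

Let $\bar\varepsilon\in(0,1)$ be the exploration rate at which $s$ equals
$$
\bar s=\big(\sqrt{1+g}+\sqrt{1+l}\big)^{-2}.
$$

**Theorem 1.** *If $g\ge l$ or $\varepsilon\ge\bar\varepsilon$, the learners compete almost surely.*

Both conditions are sharp. Corollary 1 below shows that whenever $l>g$, collusion has positive probability for all rates in an interval ending at $\bar\varepsilon$.

The intuition lies in (2). If $H>0$, the player who has defected more is the first to cooperate again, so asymmetries correct themselves. If $H<0$, they grow. With substitutes, a long spell of cooperation ends where $H<0$. One learner can then exploit the other, who later retaliates. By the time the two are even, their histories contain too many mixed profiles for cooperation to restart.

To make this precise, fix a sample path on which the learners collude. By Lemma 1, $\hat W_t=W_t/a_t$ is eventually bounded, and its limit points have the form $(1,b,c,d)\ge0$. We use two limit sets:

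- $\mathcal N$ is the compact set of limit points along times with $G_t\ne CC$.
- $\mathcal O$ is the set of limit points along sequences of times on which $z_t$ is bounded.

Thus $\min_iF_i\le0$ on $\mathcal N$ and $\min_iF_i=0$ on $\mathcal O$.

A *trajectory* is a nonconstant continuous curve in $\mathcal N$ along which $b,c,d$ are nondecreasing, such that

- $b$ is locally constant outside $\{F_1\le0\le F_2\}$,
- $c$ is locally constant outside $\{F_2\le0\le F_1\}$,
- $d$ is locally constant outside $\{F_1\le 0,\ F_2\le0\}$.

Finally, suppose $w=(1,b,c,d)\ge0$ has $b\ge c$ and $F_1(w)=F_2(w)=0$. The larger root of $F_1(\cdot,b,c,d)$ is $a^+=\max\{1,Q(w)/(\sigma\gamma)\}$. We write $w^+=(a^+,b,c,d)/a^+$. This is where a spell of cooperation starting at $w$ ends. By (4), $a^+>1$ if and only if $\partial_aF_1(w)>0$.

**Lemma 2.** *Almost surely on the event of collusion, the following statements and their mirror images hold.*

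1. *A trajectory starts at every point of $\mathcal N$ with $b\ne c$, and it can be continued until $b=c$.*
2. *A trajectory starts at every point of $\mathcal N\setminus\mathcal O$.*
3. *If $w\in\mathcal O$ has $b=c$ and $H<0<\partial_dF_1$, a trajectory starts at $w$ and leaves the plane $b=c$ immediately.*
4. *If $w\in\mathcal O$ has $b\ge c$ and $F_1=F_2=0<\partial_aF_1$, then $w^+\in\mathcal N\cap\mathcal O$.*

The proof is in Appendix B.

*Proof of Theorem 1.* Since $\gamma\lambda=gl+s(l-g)^2$, the quantity $J-2\sigma\sqrt{\gamma\lambda}$ decreases in $s$ from $1$ to $-\infty$. Moreover,
$$
(1-4s)(J^2-4\sigma^2\gamma\lambda)=\big(1-s(2+\Sigma)\big)^2-4s^2(1+g)(1+l),
$$
and the first positive zero of the right side is $\bar s$. So $J-2\sigma\sqrt{\gamma\lambda}$ has the sign of $\bar\varepsilon-\varepsilon$.

**The case $\varepsilon>\bar\varepsilon$.** By (1), both $F_i$ are negative on the whole simplex. The learners therefore compete.

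**The case $\varepsilon=\bar\varepsilon$.** The first three terms of (3) now sum to $-\sigma(\sqrt\gamma a-\sqrt\lambda d)^2\le0$. Suppose $t$ is large and $b_t+c_t\ge\sqrt t$. All coordinates of $W_t$ are at least $-t^{2/3}$, so $-b_tc_t\le o(t)(b_t+c_t)$. The bracket in (3) is of order $t$. Hence $F_1+F_2<0$ and $G_t\neq CC$.

Let $m_t\le b_t+c_t$ be the martingale part of $b_t+c_t=(n_{CD}+n_{DC}-2st)/(1-4s)$. Its increments are bounded and their conditional variances are bounded away from zero. By the law of the iterated logarithm for such martingales (Stout, 1970), $\limsup m_t/\sqrt t=\infty$.

Fix $R>1/\alpha$ and a large $A$. Whenever $m_t\ge A\sqrt t$, Kolmogorov's inequality keeps $m$ above $\sqrt{Rt}$ throughout $[t,Rt]$ with conditional probability at least $1/2$. By Lévy's zero–one law, in the form (T3) of Appendix A, this happens infinitely often. Then $\liminf a_t/t\le1/R$, and Lemma 1 gives competition.

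**The case $\varepsilon<\bar\varepsilon$ and $g\ge l$.** Suppose a colluding path satisfies Lemma 2. Let $\theta$ be the maximum of $\max\{b,c\}$ on $\mathcal N$. Among the maximizers, let $w^\circ$ maximize $b+c+d$. No trajectory starts at $w^\circ$. Parts 1–3 of Lemma 2 therefore give
$$
w^\circ=(1,\theta,\theta,d^\circ)\in\mathcal O,\qquad f(\theta,d^\circ)=0,\qquad H(w^\circ)\ge0\ \text{ or }\ \partial_dF_1(w^\circ)\le0.\tag{6}
$$
This step did not use $g\ge l$.

Put $d_1=\sqrt{\gamma/\lambda}\ge1$. As $h\le0$, we have $H(1,b,c,d)<0$ whenever $d<d_1$. So (4) and (6) imply $y:=d^\circ/d_1\ge1$.

At $w^\circ$ we have $a^+=Q(w^\circ)/(\sigma\gamma)\ge y^2$, with strict inequality if $\theta>0$. If $\theta=0$, then $y>1$, because $\varepsilon<\bar\varepsilon$ means $f(0,d_1)>0$. In both cases $a^+>y$. By Lemma 2(4), $\mathcal O$ contains
$$
(w^\circ)^+=(1,c_1,c_1,d_0),\qquad c_1=\theta/a^+,\qquad d_0=d^\circ/a^+<d_1 .
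$$
At this point $H<0$, and $\partial_dF_1>0$ by (4).

By Lemma 2(3) and (1), a trajectory leaves this point, say into $b>c$, and later returns to $b=c$. While $b>c$ and $d<d_1$, identity (2) gives $F_1<F_2$, so $c$ stays at $c_1$. The trajectory must therefore reach $d=d_1$ with $c=c_1$. At the first such point $F_2\le0$, since $d$ grows only where $F_2\le0$. Also $b\le\theta$ there. Hence
$$
F_2(1,\theta,c_1,d_1)\le0.\tag{7}
$$

If $\theta=0$, this contradicts $f(0,d_1)>0$. So let $\theta>0$ and $P=P(\theta)$. One root of $f(\theta,\cdot)$ is $yd_1$, and the product of the roots is $(\sigma\gamma+P)/(\sigma\lambda)$. Thus
$$
f(\theta,d_1)=-(1-1/y)(\sigma\gamma+P-\sigma\gamma y)\ge-(1-1/y)P .
$$
Using $d_1\ge1$,
$$
\begin{aligned}
F_2(1,\theta,c_1,d_1)-f(\theta,d_1)&=(\theta-c_1)\big[K\theta+\sigma\gamma(\theta+c_1)+(1+2\sigma)\gamma+\sigma\Sigma d_1\big]\\
&\ge(1-1/a^+)(P-\sigma\lambda\theta^2).
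\end{aligned}
$$
From $f(\theta,d^\circ)=0$ we get $\sigma\lambda y\le\sigma\lambda d^\circ\le J<1$. So $\sigma\lambda(y+1)<K$, and $\sigma\lambda\theta^2<P/(y+1)$. Since $a^+>y^2$, the last display exceeds
$$
(1-y^{-2})\frac{y}{y+1}P=(1-1/y)P .
$$
Therefore $F_2(1,\theta,c_1,d_1)>0$, contradicting (7). ∎

## 4 The boundary under strategic complements

In this section $l>g$ and $\varepsilon<\bar\varepsilon$. By (2), the states $(1,b,c,d)\ge0$ at which both learners are indifferent lie on two conics, one in the plane $b=c$ and one in the plane $H=0$.

For the first conic, let $\bar\theta>0$ be the largest $b$ for which $f(b,\cdot)$ has a positive root. For $b\in[0,\bar\theta]$, let $\delta(b)$ be the smaller root. Put
$$
q_b=(1,b,b,\delta(b)),\qquad r(b)=b/\delta(b),\qquad \bar d=\delta(\bar\theta).
$$
For the second, let $\mathcal A=\{(1,b,c,d)\ge0: b\ge c,\ F_1=H=0\}$.

**Lemma 3.**

1. *For some $\theta^*\in(0,\bar\theta)$, the function $r$ increases strictly on $[0,\theta^*]$ and decreases strictly on $[\theta^*,\bar\theta]$. Also, $\partial_aF_1(q_b)$ has the sign of $b-\theta^*$. If $b,d\ge0$ and $f(b,d)=0$, then $(1,b,b,d)^+=q_{b'}$ with $b'\le\theta^*$ and $r(b')=b/d$.*
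2. *If $\mathcal A$ is nonempty, it is a curve $w_c=(1,\psi(c),c,d_c)$, $c\in[0,\bar c]$, with $\psi$ continuous and decreasing. Moreover, $w_{\bar c}=q_{\bar c}$, and $H(q_c)<0$ for $c<\bar c$. If $\mathcal A$ is empty, set $\bar c=\psi(0)=0$.*
3. *Let $w=(1,b,c,d)\ge0$ have $H(w)\le0$. If $F_i(w)\ge0$, then $\partial_dF_i(w)>0$. If $b\ge c\ge\chi$ and $b>\psi(\chi)$ for some $\chi\in[0,\bar c]$, then $F_1(w),F_2(w)<0$.*
4. *The ratio $Q(w_c)/c$ is decreasing in $c$.*

The proof is in Appendix C. The quantities $\bar\theta$, $r$ and $\psi$ are all given by the quadratic formula.

**Definition 3.** A number $\chi\in[0,\bar c]$ is *admissible* if $\psi(\chi)\le\bar\theta$ and, in case $\chi>0$,
$$
r(\psi(\chi))\ge r(\chi)\qquad\text{and}\qquad Q(w_\chi)\le\sigma\gamma .
$$
It is *strictly admissible* if these inequalities are strict.

**Theorem 2.** *Let $l>g$ and $\varepsilon<\bar\varepsilon$. If no number is admissible, the learners compete almost surely. If some number is strictly admissible, they collude with positive probability.*

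One can read $\chi$ as a floor on how often each learner has been exploited, relative to mutual cooperation. From this floor, a new phase of exploitation goes as far as $\psi(\chi)$. The first inequality says that cooperation can restart after retaliation has evened the score. The other two say that the next spell of cooperation does not push the state below the floor, whether it begins after the retaliation or before it.

### 4.1 Competition without an admissible number

We need one more property of the limit sets, proved in Appendix B.

**Lemma 4.** *Almost surely on the event of collusion, the following statement and its mirror image hold. Suppose a trajectory starts at a point $(1,b,c,d)$ with $H<0\le F_2$, and has $b>c$ immediately afterwards. Then it can be continued to pass through $w_c$, and $w_c\in\mathcal N\cap\mathcal O$.*

*Proof of the first part of Theorem 2.* Take a colluding path that satisfies Lemmas 2 and 4. We exhibit an admissible number. If $\mathcal A$ is empty, $0$ is admissible, so assume that it is not.

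Let $w^\circ$ and $\theta\le\bar\theta$ be as in (6). By Lemmas 2(4) and 3(1), $(w^\circ)^+=q_{c_1}\in\mathcal O$, where
$$
c_1\le\theta^*,\qquad r(c_1)=\theta/d^\circ\le r(\theta).
$$
If $c_1\ge\bar c$, then $\bar c\le\theta^*$. In that case $\bar c$ is admissible, because $\psi(\bar c)=\bar c$ and $\partial_aF_1(q_{\bar c})\le0$.

Now let $c_1<\bar c$. Let $X$ be the set of $c$ for which $w_c$ or its mirror image lies in $\mathcal N\cap\mathcal O$. At $q_{c_1}$ we have $H<0<\partial_dF_1$, so Lemmas 2(3) and 4 give $c_1\in X$. We claim that $\chi=\inf X$ is admissible.

First, $\psi(\chi)\le\theta\le\bar\theta$ by the definition of $\theta$.

Second, $r(\theta)\ge r(c_1)\ge r(\chi)$ and $\chi\le\psi(\chi)\le\theta$. Since $r$ is single-peaked, $r(\psi(\chi))\ge r(\chi)$.

Third, suppose $\chi>0$ and $Q(w_\chi)>\sigma\gamma$. Choose $c\in X$ with $c\le c_1$, so close to $\chi$ that $c':=c\,\sigma\gamma/Q(w_c)<\chi$. By Lemma 2(4), $w_c^+$ or its mirror image lies in $\mathcal N$. The point $w_c^+$ has third coordinate $c'$ and a larger second coordinate. Since $H(w_c)=0$ implies $h<\gamma$, the function $H$ decreases in $a$. So $H(w_c^+)<0=F_1(w_c^+)<F_2(w_c^+)$. Lemmas 2(1) and 4 give $c'\in X$, a contradiction. ∎

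### 4.2 Collusion with a strictly admissible number

*Proof of the second part of Theorem 2.* Let $\chi$ be strictly admissible. If $\chi>0$, then $r(\psi(\chi))>r(\chi)$ forces $\chi<\min\{\theta^*,\bar c\}$. By Lemma 3, we can choose $\theta$ and a small $\zeta>0$ with
$$
\max\{\theta^*,\ \psi(\max\{\chi-\zeta,0\})\}<\theta<\theta+\zeta<\bar\theta .
$$
If $\chi>0$, we also arrange that $\zeta<\chi$ and
$$
\chi+\zeta<\min\{\theta^*,\bar c\},\qquad r(\theta+\zeta)>r(\chi+\zeta),\qquad Q(w_c)<\sigma\gamma\ \text{ for }|c-\chi|\le\zeta .
$$
Consider the cone
$$
\mathcal B=\{w:\ (\chi-\zeta)a\le b,c\le(\theta+\zeta)a,\quad d\le\bar d\,a\},
$$
with the lower bound omitted if $\chi=0$. In $\mathcal B$, the coordinate $a$ is at least a fixed fraction of $|w|$. It therefore suffices to show that $W_t$ can stay in $\mathcal B$ forever. Note that $f(b,\bar d)>0$ for $0\le b<\bar\theta$. So every nonnegative symmetric zero of $F_1$ in $\mathcal B$ is a multiple of some $q_b$.

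Fix $b_0\in(\chi,\theta)$ and a large $t_0$. With positive probability, $W_{t_0}$ is within $O(1)$ of a multiple of $(1,b_0,b_0,0)$; see (T1) in Appendix A. Condition on such a history, and note that $G_{t_0}=DD$. Restart the decomposition $W=N+M$ at $t_0$, with $N_{t_0}$ equal to this multiple.

**Exceptional times.** Fix a large constant $\Lambda$. We single out two kinds of times $u\ge t_0$. Here "near" means within a small fixed distance, after scaling to the simplex.

- *Kind I:* $G_u$ is mixed, $|b_u-c_u|\le\Lambda$, and $W_u$ is near some $q_b$ with $b\in[\theta,\theta+\zeta]$.
- *Kind II* (only if $\chi>0$): $G_u=CC\ne G_{u-1}$, and $W_u$ is near $q_c$, $w_c$ or the mirror image of $w_c$, for some $c$ with $|c-\chi|\le\zeta$.

At these times $z_u$ is bounded. Lemma 5(a) of Appendix A applies to kind I, and Lemma 5(b) or (c) applies to kind II. By compactness, there are $L$ and $\rho>0$ with the following property. After an exceptional time $u$, with probability bounded away from zero, at most $L$ further times of its kind occur before $(1+\rho)u$.

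Each interval $[t,(1+\rho)t]$ thus contains a bounded expected number of exceptional times. The sum of $u^{-1/3}$ over all of them has expectation $O(t_0^{-1/3})$.

Let $\phi(x)=|x|$ for $|x|\ge\Lambda$, and $\phi(x)=(x^2+\Lambda^2)/(2\Lambda)$ otherwise. Then $V_u=\frac12\big(b_u+c_u+\phi(b_u-c_u)\big)$ is within $\Lambda$ of $\max\{b_u,c_u\}$. With probability tending to one as $t_0\to\infty$, the following hold for all $T\ge t_0$:

- $M_T$ and the martingale part of $V_T$ are at most $T^{2/3}$ in norm.
- At most $t_0^{-1/6}T^{1/3}$ exceptional times precede $T$.

On this event, suppose that $W$ first leaves $\mathcal B$ at time $T$. We rule out each face. Note that $a_u\le a_T+O(T^{2/3})$ for $u\le T$.

**The face $d=\bar d a$.** For a small $\zeta'>0$, the profile is $CC$ whenever $W_u\in\mathcal B$ and $d_u>(\bar d-\zeta')a_u$. During the final crossing of this layer, $d$ grows by only $O(T^{2/3})$. The crossing requires growth of $\zeta'a_T-O(T^{2/3})$, which is impossible.

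**The upper faces.** Consider the layer $\max\{b,c\}>\theta a$. By Lemma 3(3) and compactness, $H>0$ at all mixed times in this layer. By (2), $DC$ then requires $b\le c$, and $CD$ requires $c\le b$.

Since $\phi'$ is $\Lambda^{-1}$-Lipschitz, the drift of $V$ in the layer is $O(1/\Lambda)$, except at mixed times with $|b-c|\le\Lambda$. At those times both $Z_i$ are bounded, so they are of kind I. During the final crossing, $V$ therefore grows by $O(T/\Lambda)+O(T^{2/3})$. The crossing requires growth of $\zeta a_T-O(T^{2/3})$. This is impossible if $\Lambda$ was chosen large enough.

**The lower faces.** Let $\chi>0$. The coordinates $b$ and $c$ are nondecreasing up to $O(T^{2/3})$. So an exit requires order $T$ many $CC$-times at which $\min\{b,c\}\le\chi a$.

Call a maximal run of times without $DD$ an *episode*. Let $u$ be the first $CC$-time of an episode, and let $v<T$ be any of its $CC$-times. Let $k$ be the number of $CC$-times in $[u,v)$.

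The episode begins with $\max_iZ_i=O(1)$, and $F_i$ decreases in $b$ and $c$. Also $v=O(u)$, because $d_v$ is of order $v$ and $d_v=d_u+O(v^{2/3})$. Hence, for $i=1,2$,
$$
|F_i(N_u)|=O(u^{5/3}),\qquad F_i\big(N_u+(k,0,0,0)\big)\ge F_i(N_v)\ge-O(u^{5/3}).\tag{8}
$$
If $u$ is of kind II, then $\partial_aF_i(N_u)$ is negative and of order $u$ for some $i$. Concavity and (8) give $k=O(u^{2/3})$. All such episodes together contain $O(t_0^{-1/6}T)$ many $CC$-times, which is too few.

Otherwise, by (8), $\hat W_u$ is within $o(1)$ of a point $w$ of one of two forms, up to mirror images.

- $w=q_b$ with $b\in[\chi+\zeta,\theta+\zeta]$. Then $r(b)\ge r(\chi+\zeta)$. By Lemma 3(1), $w^+=q_{b'}$ with $b'\ge\chi+\zeta$.
- $w=w_c$ with $c\ge\chi+\zeta$. By Lemma 3(4), the third coordinate of $w^+$ is $\min\{c,\ c\,\sigma\gamma/Q(w_c)\}\ge\chi+\zeta$.

By (8) and compactness, $a_v/a_u\le a^++o(1)$. So $\min\{b_v,c_v\}/a_v\ge\chi+\zeta-o(1)>\chi$, and these episodes contribute nothing. No exit is possible. ∎

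## 5 Explicit thresholds

For $l>g$, let $\varepsilon_1$ be the infimum of the rates at which collusion has positive probability. Let $\varepsilon_2$ be the least number such that it has positive probability for all $\varepsilon\in(\varepsilon_2,\bar\varepsilon)$.

**Corollary 1.** *Let $l>g$. Then $0<\varepsilon_1\le\varepsilon_2<\bar\varepsilon$. Collusion has positive probability whenever*
$$
\min\left\{\frac1{4+2g+2l},\ \frac{4g^2(1+l)}{l(l-g)^2}\right\}<s<\bar s.\tag{9}
$$
*For fixed $l$ and $g\to0$, both $\varepsilon_1$ and $\varepsilon_2$ are asymptotic to $8g^2/\big(l(1+l)\big)$.*

Together with Theorem 1, this shows that the learners compete almost surely at every exploration rate if and only if $g\ge l$.

*Proof.* Since $h\ge\eta(l-g)$, every point of $\mathcal A$ has $d\le(\gamma-h)/(\lambda+h)\le g/l$.

If $s>1/(4+2\Sigma)$, then $J<\sigma\Sigma$. A point of $\mathcal A$ would then satisfy $F_2<\sigma(1-d)(\lambda d-\gamma)\le0$. So $\mathcal A$ is empty, and $0$ is strictly admissible. Since $l\ne g$, we have $1/(4+2\Sigma)<\bar s$, and hence $\varepsilon_2<\bar\varepsilon$.

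Next, $\bar d$ is a double root of (5) at $b=\bar\theta$. With $B=\gamma+\Sigma\bar\theta+\lambda\bar\theta^2$, this gives
$$
\sigma\lambda\bar d^{\,2}=\sigma\gamma+P(\bar\theta),\qquad \sigma^{-1}F_2(1,\bar\theta,0,d)=(2\lambda\bar d+\Sigma\bar\theta)d-\lambda d^2-B.\tag{10}
$$
Suppose $0$ is not strictly admissible, so that $\psi(0)\ge\bar\theta$. Then $F_2(1,\bar\theta,0,d)\ge0$ for some $d\le g/l$, and (10) yields
$$
2\lambda\bar d\,g\ge(l-g)B.\tag{11}
$$
Multiply the first identity in (10) by $1-4s$ and use $s\Sigma\le\gamma$. This gives
$$
s\lambda\bar d^{\,2}\le\frac{\gamma^2}{\Sigma}+2\gamma\bar\theta+(1+\Sigma)\bar\theta^2\le\frac{1+\Sigma}{\Sigma^2}B^2\le\frac{1+l}{l^2}B^2 .
$$
With (11) and $\lambda\le l$, we get $s\le4g^2(1+l)/\big(l(l-g)^2\big)$. This proves (9).

Now fix $l$ and let $s\to0$. Put $\Gamma^2=(1+g)(1+l)$. From (5) and (10), uniformly in $g<l$,
$$
\bar\theta\to\frac1l,\qquad B=\frac{\Gamma^2}l+o(1),\qquad \bar d=\frac{(1+o(1))\,\Gamma}{l\sqrt{ls}} .
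$$
If $g\to0$ and $0$ is not strictly admissible, we have just seen that $s\to0$. Then (11) gives $s\le(4+o(1))g^2/\big(l(1+l)\big)$. Since $\varepsilon\sim2s$, this is the upper bound on $\varepsilon_2$.

For the lower bound, suppose $s=o(g)$ and $\chi$ is admissible. Then $\mathcal A$ is nonempty: for $d=g/(2l)$ we have $H(1,0,0,d)<0<f(0,d)$, so the existence step of Appendix C applies. From $H(w_\chi)=0$ we get $d_\chi=(1+o(1))g/l$.

If $\chi>0$, then $Q(w_\chi)\le\sigma\gamma$. The equation $F_1(w_\chi)=0$ reads
$$
Jd_\chi=Q(w_\chi)+\sigma\gamma+(1+2\sigma)\gamma\psi(\chi)+\sigma\Sigma\chi .
$$
Hence $\psi(\chi)\to1/l$. As $K\psi(\chi)\chi\le Q(w_\chi)$, it follows that $\chi=O(sg)$. This also holds if $\chi=0$.

Since $F_2(1,\bar\theta,\chi,d_\chi)\le F_2(w_\chi)=0$, identity (10) gives
$$
(2+o(1))\frac{g\,\Gamma}{l\sqrt{ls}}\le\frac{\Gamma^2}l+O(g)+o(1).
$$
For fixed $g$ this fails as $s\to0$, so $\varepsilon_1>0$. For $g\to0$ it gives $s\ge(4-o(1))g^2/\big(l(1+l)\big)$. ∎

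**On the examples.** The payoffs $(5,3,1,0)$ give $g=1$ and $l=1/2$, so Theorem 1 applies. The payoffs $(31,30,20,0)$ give $g=0.1$ and $l=2$. Then $\bar\varepsilon\approx0.305$, and (9) holds for $0.034\le\varepsilon<\bar\varepsilon$.

**On the conditions of Theorems 1 and 2.** The proofs rely on identity (2), which uses deterministic symmetric payoffs and a common, constant exploration rate. We make no claim about payoff noise or decaying exploration. Theorem 2 is silent at parameters where some number is admissible but none is strictly admissible. Theorem 1 and Corollary 1 have no such exceptions.

## References

Banchio, M., Mantegazza, G. (2023). Artificial intelligence and spontaneous collusion. arXiv:2202.05946.

Benaïm, M., Hofbauer, J., Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM Journal on Control and Optimization* 44, 328–348.

Bichler, M., Durmann, J., Oberlechner, M. (2024). Online optimization algorithms in repeated price competition: Equilibrium learning and algorithmic collusion. arXiv:2412.15707.

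Calvano, E., Calzolari, G., Denicolò, V., Pastorello, S. (2020). Artificial intelligence, algorithmic pricing, and collusion. *American Economic Review* 110, 3267–3297.

Denrell, J., March, J. G. (2001). Adaptation as information restriction: The hot stove effect. *Organization Science* 12, 523–538.

Dolgopolov, A. (2024). Reinforcement learning in a prisoner's dilemma. *Games and Economic Behavior* 144, 84–103.

Douglas, C., Provost, F., Sundararajan, A. (2026). The illusion of collusion. arXiv:2411.16574, version of February 2026.

Fayolle, G., Malyshev, V. A., Menshikov, M. V. (1995). *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press.

Hansen, K. T., Misra, K., Pai, M. M. (2021). Algorithmic collusion: Supra-competitive prices via independent algorithms. *Marketing Science* 40, 1–12.

Haupt, A., Narayanan, A. (2022). Risk preferences of learning algorithms. arXiv:2205.04619.

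Spohn, W. (2003). Dependency equilibria and the causal structure of decision and game situations. *Homo Oeconomicus* 20, 195–255.

Stout, W. F. (1970). A martingale analogue of Kolmogorov's law of the iterated logarithm. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 15, 279–290.

Wunder, M., Littman, M., Babes, M. (2010). Classes of multiagent Q-learning dynamics with ε-greedy exploration. *Proceedings of ICML*.

## Appendix A: Exits of the advantage walks

We use three standard tools.

**(T1) Steering.** Each outcome has conditional probability at least $\eta^2$. Let $v$ be in the simplex, viewed as a $2\times2$ matrix. Rounding $L\,EvE$ gives a sequence of $L$ outcomes with $W_{t+L}-W_t=Lv+O(1)$. This sequence has probability at least $\eta^{2L}$. If $v$ is the unit vector of a profile, we say that we *steer toward* that profile. For $t\ge L^2$, this changes $Z_i$ by $L$ times its drift under that profile, up to $O(1)$.

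**(T2) Positive drift.** Let $Y$ have bounded increments and drift at least $\kappa>0$ from time $t$ until a stopping time $T$. For small $\beta>0$, the process $\exp(-\beta Y_u+\beta\kappa u/2)$ stopped at $T$ is a supermartingale. So $Y$ falls by $x$ by time $T$ with probability at most $e^{-\beta x}$, and
$$
\mathbb P[T\ge t+k,\ Y_{t+k}-Y_t\le x]\le e^{\beta x-\beta\kappa k/2}.
$$
In particular, the expected number of visits of $Y$ to any unit interval before $T$ is uniformly bounded.

**(T3) Repeated chances.** Let $\mathcal F_t$ be the history, including $G_t$. Suppose $A_t\in\mathcal F_t$ and $\mathbb P[B_t\mid\mathcal F_t]\ge\pi>0$ on $A_t$, for all large $t$. Then almost surely, if $A_t$ occurs infinitely often, so does $A_t\cap B_t$. Indeed, by Lévy's zero–one law, the conditional probability of $\bigcup_{u\ge n}(A_u\cap B_u)$ converges to its indicator.

**Lemma 5.** *Let $q$ be in the simplex, with $\min_iF_i(q)=0$. In each case below, $q$ has a neighborhood $U$ with the following property. For every $\Lambda$ there are $L$ and $\pi>0$ such that, for large $t$ with $p_t\in U$, the conclusion has conditional probability at least $\pi$. Conclusions refer to the times $u\ge t$ before $p_u$ leaves $U$.*

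*(a) If $F_1(q)=F_2(q)=0$, both $\partial_aF_i(q)>0$, and $z_t\ge-\Lambda$, then $G_u=CC$ for $u\ge t+L$.*

*(b) If $b\ne c$ at $q$ and $z_t\le\Lambda$, then $G_u=CC$ at most $L$ times.*

*(c) If $b=c$ and $H<0<\partial_dF_1$ at $q$, and $|z_t|\le\Lambda$, then $G_u\ne CC$ and $|b_u-c_u|\ge\kappa'(u-t)$ for $u\ge t+L$. Here $\kappa'>0$ depends only on $U$.*

*Proof.* Below, $\kappa$ and $\beta$ denote small positive constants, and $A$ denotes a large one.

**(a)** Steer toward $CC$ until both $Z_i$ exceed a large constant. Both have positive drift under $CC$. By (T2), they stay positive with probability at least $1/2$.

**(b)** Near $q$, each $Z_i$ with $F_i(q)=0$ has drift at most $-\kappa$ under both mixed profiles. By (T2),
$$
\mathbb P[\text{the mixed run from time $u$ ends in $CC$ within }U\mid\mathcal F_u]\le e^{\beta z_u}.\tag{12}
$$
If $\max_iF_i(q)>0$, then $DD$ does not occur in $U$. Steer toward $DC$ until $z\le-1$, and apply (12).

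Now let $F_1(q)=F_2(q)=0$, and write $q=(a,b,c,d)$. By (2), $H(q)=0$. This reads
$$
(\lambda+h)d=\gamma a-h(a+b+c),
$$
so $\lambda+h>0$ for either sign of $h$. Let $m=\min\{|\partial_bF_1(q)|,|\partial_cF_1(q)|\}$. We have
$$
|\partial_bF_1|\ge(1+2\sigma)\gamma a+2\sigma\gamma b+Kc,\qquad|\partial_cF_1|\ge\sigma\Sigma a+Kb+2\sigma\lambda c .
$$
Comparing coefficients and using (4) gives
$$
(a+b+c)m\ge-F_1(a,b,c,0)>d\,\partial_dF_1(q).
$$
Set $\mu=(\lambda+h)d/\big((a+b+c)m\big)$ and $Y_u=H(W_u)-\mu Z_{1,u}$. At $q$, the drift of $Y$ under $DD$ is $\lambda+h-\mu\,\partial_dF_1>0$. Under a mixed profile it is at least $h+\mu m=\gamma a/(a+b+c)>0$. So $Y$ has drift at least $\kappa$ until the first time $T$ at which $G=CC$ or $p\notin U$.

Call $u$ a *switch* if exactly one of $G_{u-1},G_u$ is $DD$. At a switch, $\max_iZ_i=O(1)$. By (2), then, $|Y_u|\le A(1+|z_u|)$. The bound on visits in (T2) yields, for fixed $\beta>0$ and all $x\ge0$,
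$$
\mathbb E\sum_{\substack{u<T\text{ a switch}\\ z_u<-x}}e^{\beta z_u}=O(e^{-\beta x/2}).\tag{13}
$$
Call a switch *close* if $z_u\ge-x$. By (12) and (13), we can fix a large $x$ with the following property. Starting from $z\le-x$, with probability at least $3/4$, no $CC$ occurs strictly before the first close switch. At a close switch, $|Y|\le A(1+x)$.

Steer toward $DC$ until $z\le-x$, and wait for the first close switch. If it comes, steer toward $DC$ for a bounded number of further rounds, until $z\le-x$ and $Y$ exceeds $A(1+x)$ by a large constant. By (T2), $Y$ then stays above $A(1+x)$ through time $T$ with probability at least $3/4$. So, with probability at least $1/2$, neither a close switch nor $CC$ occurs again.

**(c)** By symmetry, assume $b_t\ge c_t$. Then $z_t=Z_{1,t}$ by (2). For a small $\mu>0$, the process $Y=b-c+\mu Z_1$ has drift at least $\kappa$ in $U$ under both $DC$ and $DD$. Under $DC$, the drift of $Z_1$ is at most $-\kappa$.

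Steer toward $DC$ for $L$ rounds, with $L$ large. At $t'=t+L$ we have $Y\ge\kappa L/2$ and $Z_1\le-\kappa L/2$. Fix a small $\xi>0$. By Azuma's inequality, with probability at least $1/2$, the martingale parts of $Y$ and $Z_1$ started at $t'$ are bounded by $\xi(u-t)$ for all $u\ge t'$.

On this event, let $v>t'$ be the first time with $Z_1\ge0$. On $[t',v)$ the profile is $DC$ or $DD$, so
$$
b_u-c_u\ge Y_u\ge\kappa(u-t)/4 .
$$
Suppose $v$ comes before the exit from $U$. Let $u$ be the last $DD$-time in $[t',v)$, or $t'$ if there is none. At a $DD$-time, (2) gives $Z_1\le(b-c)H(p_u)$. In both cases, $Z_{1,u}\le-\kappa_1(u-t)$ for a constant $\kappa_1\in(0,\kappa)$ that depends only on $U$. Therefore
$$
Z_{1,v}\le-\kappa_1(u-t)-\kappa(v-u)+2\xi(v-t)+O(1).
$$
This is negative if $\xi<\kappa_1/4$ and $L$ is large, a contradiction. ∎

**Lemma 6.** *Let $l>g$, $\varepsilon<\bar\varepsilon$ and $c<\bar c$. There are a neighborhood $U$ of $w_c/|w_c|$ and a constant $\Lambda$ with the following property. Suppose $t$ is large, $p_t\in U$, $G_t=DC$ and $H(W_t)<0$. Then the conditional probability that $H$ becomes nonnegative, while $p\in U$ and $|z|>\Lambda$ throughout, is at most $1/2$.*

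*Proof.* For large $\Lambda$, on this event $z<-\Lambda$ throughout, so $CC$ does not occur. Let $v$ be the first time with $H\ge0$. Then $Z_{1,v}-Z_{2,v}=O(1)$, so $G_v=DD$. This run of $DD$ began at a switch $u>t$, where $|Z_1-Z_2|\ge|z_u|-O(1)$. It has therefore lasted at least $\kappa|z_u|$ rounds.

By Lemma 3(3), both $Z_i$ have positive drift under $DD$. The larger one starts within $O(1)$ of zero and must stay nonpositive. By (T2), so long a run has conditional probability $O(e^{\beta z_u})$ for some $\beta>0$. Summing over $u$ by (13) gives $O(e^{-\beta\Lambda/2})$. ∎

## Appendix B: The limit sets

The conclusions of Lemmas 5 and 6 survive shrinking $U$, so we may take $U$ from a countable base. Apply (T3) to each such $U$, each integer $\Lambda$, and each basic open subset of $U$ as the set of starting points. This gives one event of probability one with the following property. If the hypotheses of one of these lemmas hold along times at which $\hat W_t$ converges to some $w$, then its favorable outcome also holds along times at which $\hat W_t$ converges to $w$. We work on this event.

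*Proof of Lemma 2.* We first describe how trajectories arise. Suppose $\hat W_{t_n}\to w$ and that $[t_n,(1+\rho)t_n]$ contains boundedly many $CC$-times, for some $\rho>0$. The interpolated paths $x\mapsto N_{t_n+xa_{t_n}}/a_{t_n}$ are monotone and uniformly Lipschitz. Since $W_t=N_t+o(t)$, any subsequential limit is a trajectory starting at $w$.

1. If $\min_iF_i(w)<0$, there are no $CC$-times near $w$. Otherwise, Lemma 5(b) applies. In both cases a trajectory starts at $w$. Parametrize trajectories by $b+c+d$. They are closed under concatenation and uniform limits, and $\mathcal N$ is compact, so a longest continuation exists. No trajectory starts at its endpoint, so $b=c$ there.

2. Let $t_n$ be non-$CC$ times with $\hat W_{t_n}\to w$, and let $v_n$ be the next $CC$-time. Then $z_{v_n}=O(1)$. If $v_n-t_n=o(t_n)$ along a subsequence, then $w\in\mathcal O$. Otherwise, a trajectory starts at $w$.

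3. This follows from Lemma 5(c).

4. Either $b=c$, or $H(w)=0$ and $\partial_aH=h-\gamma<0$. In both cases, (2) gives $F_2\ge F_1$ on the ray $(a,b,c,d)$, $a\ge1$. So both $\partial_aF_i(w)$ are positive. By Lemma 5(a), there are $t_n$ with $\hat W_{t_n}\to w$ and $G=CC$ on $[t_n+L,(1+\rho)t_n]$. During this run, $W/a_{t_n}$ follows the ray up to $o(1)$. On the ray, $\min_iF_i$ is positive for $1<a<a^+$ and negative for $a>a^+$. Hence the first time $v_n$ after the run satisfies $\hat W_{v_n}\to w^+$. It is a non-$CC$ time with $z_{v_n}=O(1)$. ∎

*Proof of Lemma 4.* While $b>c$ and $H<0$, we have $F_1<F_2$, so $c$ is constant. By Lemma 2(1), the trajectory can therefore be continued until $H=0$.

Until then, $F_2\ge0$. Indeed, on a stretch with $F_2<0$ only $d$ moves, whereas $\partial_dF_2>0$ where the stretch begins, by Lemma 3(3). At the first point with $H=0$, we thus have $F_1=F_2\ge0$. This point lies in $\mathcal N$, so it is $w_c$. It has $b>c$, so $c<\bar c$.

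Let $w'$ be an earlier point of the trajectory, at a small distance $x$ from $w_c$. We claim that $w'$ is a limit point along $DC$-times. This is clear if $F_2(w')>0$. If $F_2(w')=0$, then $F_1(w')<0$, and a run of $DD$ near $w'$ ends within $o(t)$ rounds because $\partial_dF_2(w')>0$.

From such a $DC$-time, no $CC$ occurs until $|z|\le\Lambda$. Meanwhile $H(N_u)$ rises by at least $h>0$ per round, so $H(W_u)$ would become nonnegative within $O(x)t$ rounds. By Lemma 6, there are infinitely many times with $|z|\le\Lambda$ at which $\hat W$ is within $O(x)$ of $w_c$. Since $\Lambda$ does not depend on $x$, it follows that $w_c\in\mathcal O$. ∎

## Appendix C: The indifference curves

*Proof of Lemma 3.* **Part 1.** For $w=(1,b,b,d)\ge0$, let $n=EwE$, with off-diagonal entry $n'>0$. Then
$$
(1-4s)f=(n_{CC}-l\,n')(n_{DD}-g\,n')-(1+g)(1+l)n'^2 .
$$
If $f\ge0$, the average payoff of C is at least that of D, which is positive. So the first factor is positive. Thus $\{f\ge0\}$ is the part of the quadrant cut out by a convex quadratic cone, in a plane that misses its vertex. Hence $\delta$ is strictly convex, and $\delta-b\delta'$ is strictly decreasing.

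At a symmetric zero, Euler's identity reads
$$
\partial_aF_1+b\,\partial_bf+d\,\partial_df=0 .
$$
It gives $\delta-b\delta'=-\partial_aF_1(q_b)/\partial_df$, where $\partial_df>0$ for $b<\bar\theta$. The left side has the sign of $r'$ and is positive at $b=0$. At $b=\bar\theta$ we have $\partial_df=0$, so $\partial_aF_1>0$. This yields $\theta^*$.

At $(1,b,b,d)^+$ we have $\partial_aF_1\le0$, so $\partial_df\ge0$ by Euler's identity. This point is therefore $q_{b'}$ with $b'\le\theta^*$. Its ratio $b/d$ is unchanged.

**Parts 2 and 3.** Here $h>0$. If $H(w)\le0$, then $d<\gamma/\lambda<1$. So (4) gives $\partial_dF_i(w)>0$ whenever $F_i(w)\ge0$.

*Comparison.* Let $w\in\mathcal A$, and let $w'\ne w$ satisfy $H(w')\le0$, $b'\ge b$ and $c'\ge c$. Then $d'\le d$. Monotonicity in $b,c$ and concavity in $d$ give $F_i(w')<0$ for both $i$. Hence $\mathcal A$ has at most one point for each $c$. This also proves the rest of part 3 when $\mathcal A$ is nonempty.

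*Existence.* Suppose $b\ge c$ and $H(w)\le0\le F_2(w)$. Raise $d$ until $H=0$, which keeps $F_2\ge0$. Then raise $b$ within the plane $H=0$. The value of $F_2$ reaches zero before $d$ does, so $\mathcal A$ has a point with the same $c$. Together with (2), this proves part 3 when $\mathcal A$ is empty. Lowering $c$ at a point of $\mathcal A$ also shows that the values of $c$ on this compact set form an interval $[0,\bar c]$.

*Slope.* In the plane $H=0$, the coordinate $d$ falls at rate $\nu=h/(\lambda+h)$ in $b+c$. Restrict (3) to this plane. On $\mathcal A$, its derivative in $b$ is negative, and its derivative in $c$ is smaller by $(1+\Sigma)(b-c)$. By the implicit function theorem, $\psi$ is smooth, $\psi'\le-1$, and $\psi(\bar c)=\bar c$. Since $\partial_dF_1>0$ there, $w_{\bar c}=q_{\bar c}$. Finally, $H(q_c)$ increases strictly in $c$, because $\delta$ does and $h>0$.

**Part 4.** We have
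$$
\frac{Q(w)}c=\big[Kb+(1+2\sigma)\lambda d+\sigma\lambda c\big]+\frac{\sigma(b+d)(\gamma b+\lambda d)}c .
$$
Along $\mathcal A$, the coordinate $b$ has derivative $-|\psi'|$, and $d$ has derivative $\nu(|\psi'|-1)$.

Since $\nu\le\sigma/(1+\sigma)$ and $\sigma\Sigma<1$, we have $(1+2\sigma)\lambda\nu\le2\sigma\lambda<K$. So the bracket decreases. Since $\nu<1$ and $\lambda\nu<h<\gamma$, both $b+d$ and $\gamma b+\lambda d$ decrease as well. ∎
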